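# A Short Proof of the Delay Bounds for Poor Man's Propositional Dependence Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meier and Reinbold showed that the non-empty teams of size at most $k$ satisfying a formula $\varphi$ of Poor Man's (that is, disjunction-free) propositional dependence logic can be enumerated by increasing size with delay $\mathcal O(k^3|\varphi|)$. This gives FPT delay in the parameter $k$, and polynomial delay if $k$ is polynomially bounded. We derive their theorem from two elementary bijections. The proof needs no orbit counting, amortisation or duplicate elimination, and it gives delay $\mathcal O(k|\varphi|)$ after polynomial precomputation. Like the original algorithm, ours may use exponential space. For polynomially bounded $k$, the same bijections also yield two polynomial space algorithms. One has polynomial delay but does not sort by size. The other sorts by size and has incremental polynomial delay.

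## 1 Introduction

Suppose that a table of tickets has the Boolean columns *Student* (S), *Weekend* (W) and *Discount* (D), and that the first two columns must determine the third. If we view rows as assignments, then a table is a set of assignments, called a *team*. The admissible tables containing only weekend tickets are the teams that satisfy $=\!(\{\mathrm S,\mathrm W\},\{\mathrm D\})\wedge \mathrm W$, a formula of the propositional version of Väänänen's dependence logic [9]. We would like to list all such tables, the smallest ones first.

Since the list can be very long, one measures the *delay* between successive outputs [4]. Polynomial delay defines the class $\mathsf{DelayP}$. Its parametrised counterpart $\mathsf{DelayFPT}$ is due to Creignou et al. [2]. For teams, the obstacle is that $n$ variables give $2^n$ possible rows, so there is no time to try all ways of enlarging a given team.

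Meier and Reinbold [8, Theorem 40] overcame this obstacle for the Poor Man's fragment. They observed that, once literals are removed, satisfaction is preserved by flipping a column. Hence all satisfying teams arise from those that contain the all-zero row $\vec 0$. Their proof then has three parts.

1. They enumerate the orbit of a team under flipping by computing a complement of its stabiliser. Teams that have been output are deleted from a trie, so that no orbit is repeated.
2. They construct the satisfying teams of size $\ell+1$ containing $\vec 0$ by a separate exponential time procedure based on 2-coherence.
3. They count teams with the Orbit-Stabiliser theorem, to show that this procedure can be spread over the outputs of size $\ell$.

We know of no other proof of the theorem. In later work, Meier [7] discusses the trade-off between delay and space that arises in [8], and Haak et al. [3] enumerate teams for fixed first-order formulas, where only polynomially many assignments exist.

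In this paper, we keep the removal of literals, the flipping of bits and the teams containing $\vec 0$, all of which come from [8]. We replace the three parts above by two observations. First, every non-empty team has exactly one flip that sends its *least* row to $\vec 0$, and the flips that undo this normalisation form a subcube. Second, deleting $\vec 0$ from a satisfying team of size $\ell+1$ leaves a satisfying team of size $\ell$, which has to be output anyway. So the only row that we ever try to add to a team is $\vec 0$.

This proves the theorem of Meier and Reinbold in full, with delay $\mathcal O(k|\varphi|)$ instead of $\mathcal O(k^3|\varphi|)$ for teams of size at most $k$ (Theorem 7). For polynomially bounded $k$, we also recover their polynomial space result with incremental delay [8, Theorem 52], and we obtain polynomial delay in polynomial space when no output order is required (Theorem 9). We do not revisit their lower bounds.

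The general idea of giving each solution a unique smaller parent is that of reverse search [1]; see also McKay [6] for generation in the presence of symmetry. Our contribution is the choice of the parent.

## 2 Preliminaries

We count the steps of a RAM at unit cost. All numbers and addresses in our algorithms have bit length polynomial in the formula length and the bound on the team size. Hence the membership results also hold under logarithmic costs.

**Team-based Propositional Logic.** The formulas of $\mathcal{PDL}^-$ are given by
$$\varphi ::= x\mid\neg x\mid 0\mid 1\mid\ =\!(P,Q)\mid\varphi\wedge\varphi,$$
where $x$ is a variable and $P,Q$ are finite sets of variables. A *team for* $\varphi$ is a set of assignments $s\colon\mathrm{Var}(\varphi)\to\{0,1\}$.

**Definition 1** (Satisfaction). Every team satisfies $1$, and only the empty team satisfies $0$. Furthermore,
$$\begin{aligned}
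T&\models x &&:\Leftrightarrow\ s(x)=1\text{ for all }s\in T,\\
T&\models \neg x &&:\Leftrightarrow\ s(x)=0\text{ for all }s\in T,\\
T&\models\ =\!(P,Q) &&:\Leftrightarrow\ s|_P=t|_P\text{ implies }s|_Q=t|_Q\text{ for all }s,t\in T,\\
T&\models\varphi\wedge\psi &&:\Leftrightarrow\ T\models\varphi\text{ and }T\models\psi.
\end{aligned}$$

**Enumeration problems.** An enumeration algorithm outputs every solution of its input $x$ exactly once and halts. Its *$i$-th delay* is the time from the $i$-th output to the next output or to termination. The $0$-th delay begins at the start of the computation and is called the *precomputation*.

A problem is in $\mathsf{DelayP}$ if some enumeration algorithm for it has all delays polynomial in $|x|$. It is in $\mathsf{DelaySpaceP}$ if this is possible in polynomial space. An $\mathsf{IncP}$-algorithm has $i$-th delay polynomial in $|x|+i$. A problem with parameter $k$ is in $\mathsf{DelayFPT}$ if all delays can be bounded by $g(k)\cdot|x|^{\mathcal O(1)}$ for a computable function $g$.

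## 3 Results

We study the following problems from [8].

**Problem 2.** Let $f\colon\mathbb N\to\mathbb N$ be computable, and let $\mathrm{Sol}(\varphi,k)$ be the set of teams $T$ for $\varphi$ with $T\models\varphi$ and $1\le|T|\le k$.

- $\mathrm{EnumTeam}(\mathcal{PDL}^-,f)$: given $\varphi\in\mathcal{PDL}^-$, enumerate $\mathrm{Sol}(\varphi,f(|\varphi|))$ in any order.
- $\mathrm{EnumTeamSize}(\mathcal{PDL}^-,f)$: enumerate the same set by non-decreasing cardinality.
- $\text{p-EnumTeamSize}(\mathcal{PDL}^-)$: given $(\varphi,k)$ with parameter $k$, enumerate $\mathrm{Sol}(\varphi,k)$ by non-decreasing cardinality.

### 3.1 Enumeration by cardinality

Throughout, $m$ is the length of the input formula. We assume $k\ge1$, as otherwise there are no solutions.

As in [8], we first remove literals and constants. If the conjuncts include $0$, or both $x$ and $\neg x$, then there are no solutions and we halt. Otherwise each literal forces the value of its variable. Delete all literals and constants, and delete the forced variables from all dependence atoms. Two assignments with the forced values agree on a set of variables if and only if they agree on its unforced part. Hence the solutions of the input formula correspond one-to-one to those of the reduced formula, by reinserting the forced values. The reduction takes polynomial time. Reinsertion takes $\mathcal O(\ell m)$ steps for a team of size $\ell$, and we regard it as part of each output.

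From now on, $\varphi$ is therefore a possibly empty conjunction of dependence atoms in variables $x_1,\dots,x_n$, where $0\le n\le m$. We identify assignments with vectors in $\mathbb F_2^n$ and write $T+z:=\{t+z:t\in T\}$. For $\ell\geq1$ let
$$\mathcal T_\ell:=\{T\subseteq\mathbb F_2^n: T\models\varphi,\ |T|=\ell\},\qquad \mathcal T^0_\ell:=\{T\in\mathcal T_\ell:\vec 0\in T\}.$$
Every singleton satisfies $\varphi$, so $\mathcal T_1^0=\{\{\vec 0\}\}$. We need two closure properties.

- **(D)** If $T\models\varphi$ and $S\subseteq T$, then $S\models\varphi$.
- **(F)** If $T\models\varphi$ and $z\in\mathbb F_2^n$, then $T+z\models\varphi$.

Property (D) holds because a dependence atom is a condition on all pairs of rows. Property (F) holds because $s+z$ and $t+z$ agree in exactly the same positions as $s$ and $t$.

#### 3.1.1 Flipping bits

Order $\mathbb F_2^n$ lexicographically: for distinct $s,t$ we have $s<t$ if $s$ has a $0$ in the first position where they differ. For $t\ne\vec 0$, let $\mathrm{first}(t)$ be the position of the first $1$ in $t$. For a team $T$ containing $\vec 0$, define the subcube
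$$C(T):=\{z\in\mathbb F_2^n: z_{\mathrm{first}(t)}=0\text{ for all }t\in T\setminus\{\vec 0\}\}.$$
Algorithm 1 of [8] fixes coordinates in a similar way, using the elements of the stabiliser of $T$. Using all rows of $T$ is what rules out duplicates.

**Lemma 3.** *For $\ell\ge1$, the map $(T,z)\mapsto T+z$ is a bijection from $\{(T,z):T\in\mathcal T^0_\ell,\ z\in C(T)\}$ onto $\mathcal T_\ell$.*

*Proof.* By (F), the map takes its values in $\mathcal T_\ell$. For $t\ne\vec 0$, the vectors $z$ and $z+t$ first differ at position $\mathrm{first}(t)$. So $z<z+t$ if and only if $z_{\mathrm{first}(t)}=0$. For every team $T$ containing $\vec 0$, this gives
$$z\in C(T)\iff z=\min(T+z).\tag{1}$$
Thus the only possible preimage of $S\in\mathcal T_\ell$ is given by $z=\min S$ and $T=S+z$. This pair is indeed a preimage: we have $T+z=S$ and $\vec 0=z+z\in T$, so $T\in\mathcal T^0_\ell$ by (F) and $z\in C(T)$ by (1). ∎

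#### 3.1.2 Constructing $\mathcal T^0_{\ell+1}$

Call a team $S\in\mathcal T_\ell$ *extendable* if $\vec 0\notin S$ and $S\cup\{\vec 0\}\models\varphi$.

**Lemma 4.** *For $\ell\ge1$, the map $S\mapsto S\cup\{\vec 0\}$ is a bijection from the extendable teams in $\mathcal T_\ell$ onto $\mathcal T^0_{\ell+1}$. Whether a given $S\in\mathcal T_\ell$ is extendable can be decided in $\mathcal O(\ell m)$ steps.*

*Proof.* By (D), the map $T\mapsto T\setminus\{\vec 0\}$ sends $\mathcal T^0_{\ell+1}$ to extendable teams in $\mathcal T_\ell$, and it is the required inverse.

Since $S\models\varphi$, only pairs involving $\vec 0$ can violate an atom in $S\cup\{\vec 0\}$. So we check, for each $s\in S$, that $s\neq\vec 0$ and that, for each atom $=\!(P,Q)$, if $s$ vanishes on $P$ then it vanishes on $Q$. This takes $\mathcal O(m)$ steps per row. ∎

#### 3.1.3 The algorithm

We apply the two bijections alternately, passing through $\mathcal T^0_1,\mathcal T_1,\mathcal T^0_2,\mathcal T_2,\dots$ The lists below are linked lists, so line 10 only moves a pointer.

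**Algorithm 1** (Satisfying teams of size at most $k$, by cardinality). Here `0` denotes $\vec 0$.

```
 1  L ← the list whose only entry is {0}
 2  for ℓ = 1, …, k do
 3      L' ← the empty list
 4      for each T in L do
 5          for each z in C(T) do
 6              S ← T + z
 7              output S
 8              if S is extendable then append S ∪ {0} to L'
 9      if L' is empty then halt
10      L ← L'
```

**Example 5.** Take $\varphi:=\ =\!(\{x_1\},\{x_3\})\,\wedge=\!(\{x_2\},\{x_3\})$, the running example of [8]. Round 1 outputs all eight singletons. The extendable ones are $\{010\}$, $\{100\}$, $\{110\}$ and $\{111\}$. Round 2 proceeds as follows, with extendable teams in bold.

| $T$ | $C(T)$ | Outputs |
|---|---|---|
| {000, 010} | ${*}0{*}$ | {000, 010}, {001, 011}, **{100, 110}**, {101, 111} |
| {000, 100} | $0{*}{*}$ | {000, 100}, {001, 101}, **{010, 110}**, {011, 111} |
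| {000, 110} | $0{*}{*}$ | {000, 110}, {001, 111}, **{010, 100}**, {011, 101} |
| {000, 111} | $0{*}{*}$ | {000, 111}, {001, 110}, {010, 101}, {011, 100} |

Adding $000$ to the bold teams gives $\mathcal T_3^0$. Round 3 outputs $4+2+2$ teams, and round 4 outputs the last two.

**Theorem 6.** *Algorithm 1 outputs every team in $\mathrm{Sol}(\varphi,k)$ exactly once, by non-decreasing cardinality, and outputs nothing else. Its delay is $\mathcal O(km)$.*

*Proof.* We claim that at the start of round $\ell$, the list $L$ consists of the members of $\mathcal T^0_\ell$, each occurring once. This is true for $\ell=1$. If it is true for $\ell$, then round $\ell$ outputs exactly $\mathcal T_\ell$, without repetition, by Lemma 3. By Lemma 4, the list $L'$ then consists of the members of $\mathcal T^0_{\ell+1}$, each occurring once. This proves the claim. If the algorithm halts in line 9, then $\mathcal T_{\ell+1}$ is empty by Lemma 3, and by (D) there are no larger satisfying teams. Hence the output is correct.

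For the delay, one scan of $T$ marks the positions $\mathrm{first}(t)$ in $\mathcal O(\ell m)$ steps. A binary counter on the unmarked positions then runs through $C(T)$ with $\mathcal O(m)$ steps per element. Lines 6 to 8 take $\mathcal O(\ell m)$ steps by Lemma 4. Finally, $L$ is never empty and $C(T)$ always contains $\vec 0$, so *every iteration of each of the three loops produces an output*. Thus each line is executed only a constant number of times before the first output, between two outputs, and after the last output. ∎

If the rows of each output should be sorted, as in [8], then radix sort achieves this within the same bound. The main theorem follows.

**Theorem 7** (Meier and Reinbold [8], with improved delay).

1. $\text{p-EnumTeamSize}(\mathcal{PDL}^-)\in\mathsf{DelayFPT}$.
2. $\mathrm{EnumTeamSize}(\mathcal{PDL}^-,f)\in\mathsf{DelayP}$ *for every polynomially bounded, polynomial time computable function $f$.*

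*In both cases the delay is $\mathcal O(k|\varphi|)$ after polynomial precomputation, where $k=f(|\varphi|)$ in the second case.*

*Proof.* Read or compute $k$, remove literals and constants as above, and apply Theorem 6. ∎

### 3.2 Limiting memory space

The lists in Algorithm 1 can be exponentially long. We can do without them by processing $S\cup\{\vec 0\}$ as soon as it is found. This is a reverse search [1] in which the parent of a team $S$ is $(S+\min S)\setminus\{\vec 0\}$.

**Algorithm 2** (Depth-first traversal).

```
1  procedure Visit(T, j)
2      for each z in C(T) do
3          S ← T + z
4          report S
5          if |S| < j and S is extendable then Visit(S ∪ {0}, j)
```

**Lemma 8.** *For $j\ge1$, the call $\mathrm{Visit}(\{\vec 0\},j)$ reports exactly the teams in $\mathcal T_1\cup\dots\cup\mathcal T_j$, each once, with delay $\mathcal O(jm)$. It uses space polynomial in $j$ and $m$.*

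*Proof.* We use induction on $\ell\le j$. Suppose that the calls with a team of size $\ell$ consist of one call for each member of $\mathcal T^0_\ell$, as is the case for $\ell=1$. By Lemma 3, these calls together report exactly $\mathcal T_\ell$, without repetition. If $\ell<j$, then by Lemma 4 they issue exactly one call for each member of $\mathcal T^0_{\ell+1}$.

The recursion depth is at most $j$, and each call stores two teams and a counter with its marked positions. This gives the space bound. Every call reports a team before it recurses or returns. Hence one delay comprises at most one extendability test, one new call, one computation of $T+z$, and $\mathcal O(j)$ returns and counter steps. These take $\mathcal O(jm)$ steps in total. ∎

**Theorem 9.** *Let $f$ be polynomially bounded and polynomial time computable, and write $k=f(|\varphi|)$.*

1. $\mathrm{EnumTeam}(\mathcal{PDL}^-,f)\in\mathsf{DelaySpaceP}$.
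2. $\mathrm{EnumTeamSize}(\mathcal{PDL}^-,f)$ *has an $\mathsf{IncP}$-algorithm that runs in polynomial space. For $i\geq1$, its $i$-th delay is $\mathcal O(ik|\varphi|)$.*

*Proof.* Precompute as in Theorem 7. For the first claim, output every team reported by $\mathrm{Visit}(\{\vec 0\},k)$ and apply Lemma 8.

For the second claim we use iterative deepening [5]. For $j=1,\dots,k$, run $\mathrm{Visit}(\{\vec 0\},j)$ and output only the reported teams of size $j$. Halt as soon as a run ends without any output; by (D), this loses no solution. Lemma 8 gives correctness, polynomial space and polynomial precomputation.

Since every run except possibly the last has an output, the $i$-th delay overlaps at most two runs. A team that is reported but not output during this delay was output in an earlier run, so it is among the first $i$ outputs. Each run reports it at most once. Hence at most $2i$ reports are suppressed during the $i$-th delay, and Lemma 8 gives the bound. ∎

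The second claim is [8, Theorem 52], where the delay bound obtained is quadratic in $i$.

## 4 Conclusion

The delay bounds of Meier and Reinbold follow from two reversible operations on a team: flip its least row to $\vec 0$, and delete that row. Undoing these operations level by level lists the satisfying teams of size at most $k$ by cardinality, with delay $\mathcal O(k|\varphi|)$. Undoing them depth first gives the same delay in space polynomial in $k$ and $|\varphi|$, but loses the order.

We leave open whether, for polynomially bounded team size, polynomial delay, polynomial space and the order by cardinality can all be achieved at once (compare [7]).
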